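# Differentially Private Two-Stage Empirical Risk Minimization at the Cost of a Single Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many estimators in causal inference first compute covariate-balancing weights and then minimize a weighted empirical risk. Lee and Chen privatize such procedures by objective perturbation, with noise proportional to the worst-case $\ell_1$ change of the weights. For weights that balance well, this change can be of order $\sqrt n$. We reduce the factor $\sqrt n$ to a power of $\log n$. The key fact is that, for a convex balancing program, the normalized weight changes caused by all possible deletions of records form a set of Gaussian width $O(\sqrt{\log n})$. Our mechanism is private on every dataset. When the outcomes are independent and their conditional means are captured by the balanced features, with high probability it has exactly the law of objective perturbation at the smaller noise level. Up to logarithms, its error is the optimal error of single-stage private risk minimization. For individualized treatment rules in fixed dimension we obtain the minimax rate $n^{-1/2}+(n\varepsilon)^{-1}$, again up to logarithms. We also show that the original algorithm cannot improve on $(n\varepsilon)^{-1/2}$ for any outcome-free weights and any valid calibration.

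## 1. Introduction

### 1.1. Differential Privacy and Data-Dependent Weights

A treatment rule learned from observational data must be adjusted for confounding. A common adjustment has two stages. The first finds weights $w_1,\dots,w_n$ under which the treatment arms have similar covariates. The second minimizes the weighted empirical risk. Following Lee and Chen [18], we call this *two-stage empirical risk minimization* (2ERM).

Differential privacy (DP) is harder to obtain for 2ERM than for ordinary ERM, because one record influences all $n$ weights. The DP-2ERM algorithm of [18] keeps the weights exact and perturbs only the second objective. Suppose the loss has gradients bounded by $\zeta$ and Hessians of trace at most $\lambda$. For Gamma noise of scale $1/\beta$ and ridge parameter $\gamma$, their main result [18, Theorem 3.1] bounds the privacy loss between neighboring datasets by

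$$\beta\zeta W_1+\frac{\lambda W_2}{\gamma n},\tag{1.1}$$

where

$$W_1=\|w-w'\|_1+2\max_i(w_i\wedge w_i'),\qquad W_2^2=\Big(\|w-w'\|_2^2+2\max_i w_iw_i'\Big)(1+\|w-w'\|_0).$$

The algorithm is calibrated to the suprema $\overline W_1,\overline W_2$ over all neighbors. Their consistency theorem treats the regime $\overline W_1,\overline W_2=O(\sqrt n)$, where the error due to privacy is as large as the sampling error.

### 1.2. Beyond Worst-Case Weight Stability

A sharper estimate of $\overline W_1$ cannot remove the factor $\sqrt n$ (Remark 1 and Theorem 5.2). However, the $\ell_1$ norm is attained only when the gradients line up with the signs of $w-w'$, and balancing weights resist such alignment in two ways. They do not use the outcomes, so the random part of the gradients is independent of $w-w'$. They also balance the same features before and after the change, so the systematic part nearly cancels.

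We show that both cancellations hold simultaneously for all $2^n$ subsamples. We then modify the mechanism only on datasets where they fail. The table gives the result when the dimension and the constants of Section 4 are fixed. In its last three rows $\varepsilon$ is also fixed.

| | DP-2ERM [18, Theorems 3.2, 3.6] | Theorem 4.3 |
|---|---|---|
| Noise scale $1/\beta$ | $O(\sqrt n/\varepsilon)$ | $\widetilde O(1/\varepsilon)$ |
| Ridge parameter $\gamma$ | $O(1/(\varepsilon\sqrt n))$ | $\widetilde O(1/(\varepsilon n))$ |
| Distance to the non-private estimator, strongly convex case | $O(n^{-1/2})$ | $\widetilde O(n^{-1})$ |
| Excess objective, strongly convex case | $O(n^{-1})$ | $\widetilde O(n^{-2})$ |
| Excess objective, convex case | $O(n^{-1/2})$ | $\widetilde O(n^{-1})$ |

### 1.3. Contributions

(i) **A sensitivity bound without $W_1$ and $W_2$ (Theorems 3.1 and 3.2).** We prove an analogue of (1.1) with freely chosen thresholds in place of $\zeta W_1$ and $\lambda W_2$. The mechanism agrees with DP-2ERM on every dataset that meets the thresholds. The thresholds $\zeta\overline W_1$ and $\lambda\overline W_2$ are always met, so the Gamma calibration of [18] is recovered up to a factor of four.

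(ii) **Logarithmic thresholds for balancing weights (Theorems 4.1 and 4.3).** This is our main result. It covers kernel and entropy balancing for every design, with no overlap or eigenvalue condition and no dependence on the number of balanced features. For $p$ parameters, the excess objective is $\widetilde O(p/(n\varepsilon))$ under pure DP and $\widetilde O(\sqrt p/(n\varepsilon))$ under approximate DP.

(iii) **Implementation by convex programs (Theorem 4.4).** A weighted sum can be written as the value of a concave–convex game of small sensitivity.

(iv) **A separation for treatment rules (Theorems 5.1 and 5.2).** Our estimator attains the minimax rate up to logarithms, and DP-2ERM does not.

Privacy is unconditional throughout. The improved accuracy needs a condition on the outcomes, and Remark 1 shows that some condition is necessary. The general mechanisms in (i) and (ii) take exponential time. The convex versions in (iii) keep the $\sqrt n$ gain under additional conditions.

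## 2. Background and Related Work

### 2.1. Differential Privacy

Two datasets of size $n$ are *neighbors* if they differ in at most one record. A mechanism is $(\varepsilon,\delta)$-DP if its output laws satisfy $\mathbb P_{\mathcal D}(A)\le e^\varepsilon\mathbb P_{\mathcal D'}(A)+\delta$ for all neighbors and all events $A$. The case $\delta=0$ is called pure DP, or $\varepsilon$-DP.

### 2.2. Private Empirical Risk Minimization

Objective perturbation is due to Chaudhuri, Monteleoni and Sarwate [6]. It was extended to constrained problems in [15], and recent refinements and variants include [7, 23, 28]. In these works a record changes one term of the objective, so the influence of a first stage does not arise. Bassily, Smith and Thakurta [2] determined the optimal single-stage rates, which are our benchmark.

### 2.3. Private Causal Inference

The closest work is [18]. We adopt its problem and base algorithm, but our proofs use none of its results. For the average treatment effect, Ohnishi and Awan [22] privatize a parametric balancing model, and Stewardson, White and Groce [25] use propensity score blocking. Lebeda et al. [17] avoid privatizing the nuisance models by averaging over many folds. Asi, Duchi and Talwar [1] release one coordinate of a parametric model using private certificates of stability. Here we privatize the full-sample balancing estimator, whose first stage may be infinite-dimensional.

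### 2.4. Lipschitz Extensions and Other Tools

Borgs et al. [3] showed that a mechanism that is private on a set of datasets extends to all datasets. Extensions that examine only subsamples were developed by Cummings and Durfee [8] and Linder et al. [21], and Ghazi et al. [12] used deletion sensitivity for user-level ERM. The operator (3.2) is a variant of these constructions, and we do not claim the extension principle as new. The new step is to bound the deletion sensitivity of a balancing program at every depth at once.

We also borrow random rotations from private mean estimation [19] and propose-test-release from [11]. The game in Section 4.2 adds a concavifying penalty to the doubly robust functional [24], whose minimax values were studied for another purpose in [14]. Our lower bound combines the Stein-identity idea of the score attack [5] with DeVore's incoherent vectors [10].

## 3. Statement of Results

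### 3.1. Notation

We write $\|\cdot\|$ for Hilbert norms, including the Frobenius norm. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The Gaussian width of a set $T$ is

$$\omega(T)=\mathbb E\sup_{t\in T}|\langle Z,t\rangle|,$$

with $Z$ standard Gaussian. In infinite dimension we take the supremum of this quantity over finite subsets.

For $S\subseteq[n]$, let $S^c=[n]\setminus S$. We assume $n\ge2$, $\varepsilon\le1$ and $\delta\le1/2$, and put $\Lambda=\log(2np)$. The letter $C$ denotes sufficiently large absolute constants, and $\widetilde O$ hides logarithmic factors.

### 3.2. Problem Formulation

Let $\mathcal D=(d_1,\dots,d_n)$. Let $\Theta\subseteq\mathbb R^p$ be closed and convex, and let $\Omega:\mathbb R^p\to\mathbb R$ be a convex regularizer. Each loss $\ell(\cdot\,;d)$ is convex and $C^2$ near $\Theta$, with $\|\nabla\ell\|\le\zeta$ and $\operatorname{tr}\nabla^2\ell\le\lambda$ on $\Theta$. Given nonnegative weights $w=w(\mathcal D)$, set

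$$\mathcal L(\theta)=\frac1n\sum_iw_i\ell(\theta;d_i)+\Omega(\theta),\qquad \theta^{\rm priv}=\arg\min_{\theta\in\Theta}\ \mathcal L(\theta)+\frac\gamma2\|\theta\|^2+\frac{\langle b,\theta\rangle}n,\tag{3.1}$$

where $b$ has density $\nu(b)\propto e^{-\beta\|b\|}$. This is DP-2ERM with Gamma noise.

We also need weights for subsamples. For each $S\subseteq[n]$, let $w^S\ge0$ be supported on $S$ and depend only on $(d_i)_{i\in S}$, with $w^{[n]}=w$. Any weighting rule yields such a family by *padding*: replace the records outside $S$ by a fixed record, compute the weights, and set those outside $S$ to zero.

The set of normalized weight changes is

$$\mathcal A(\mathcal D)=\Big\{\frac{w-w^S}{|S^c|}:S\subsetneq[n]\Big\}.$$

In place of $\zeta W_1$ and $\lambda W_2$ we use

$$V_1=\sup_{\theta\in\Theta,\ \alpha\in\mathcal A(\mathcal D)}\Big\|\sum_i\alpha_i\nabla\ell(\theta;d_i)\Big\|,\qquad V_2=\sup_{\theta\in\Theta,\ \alpha\in\mathcal A(\mathcal D)}\Big\|\sum_i\alpha_i\nabla^2\ell(\theta;d_i)\Big\|_*.$$

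For any $\mathcal A\subset\mathbb R^n$, let $\mathcal A^+$ be $\mathcal A$ together with the standard basis vectors $\mathbf e_i$. For a vector-valued function $g$ of a record, define

$$N_{\mathcal A}(g)=\omega\Big(\Big\{\sum_i\alpha_ig(d_i):\alpha\in\mathcal A^+\Big\}\Big).$$

### 3.3. Proposed Method

For a real function $u$ on subsets of $[n]$ and $L>0$, define

$$\operatorname{Ext}_L[u]=\max_{S\subseteq[n]}\ \min_{S'\subseteq S}\ \big\{u(S')+L|S\setminus S'|-L|S^c|\big\}.\tag{3.2}$$

Let $P(t)=\arg\min_{\theta\in\Theta}\{n\Omega(\theta)+\frac12\|\theta-t\|^2\}$. This proximal map is the 1-Lipschitz gradient of a convex function. Its Jacobian $J(t)$ therefore exists almost everywhere and is symmetric, with $0\preceq J\preceq I$. We put $J=I$ on the exceptional null set. For a function $F$ define

$$q_F(t)=\nu\big(\nabla F(P(t))+t-P(t)\big)\,\det\big(\nabla^2F(P(t))J(t)+I-J(t)\big),$$

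and let $F_S(\theta)=\sum_iw_i^S\ell(\theta;d_i)+\frac{n\gamma}2\|\theta\|^2$. Lemma A.2 shows that $\theta^{\rm priv}$ has the law of $P(t)$ for $t\sim q_{F_{[n]}}$.

**Algorithm 1 (Gamma noise).** The public inputs are $\beta,\gamma,\tau_1,\tau_2>0$.

1. Set $L=\beta\tau_1+\tau_2/(\gamma n)$.
2. Draw $t$ with density proportional to $\exp\big(\operatorname{Ext}_L[S\mapsto\log q_{F_S}(t)]\big)$.
3. Return $\tilde\theta=P(t)$.

For approximate DP we work with weighted sums. Let $c$ range over functions from records to $[-1,1]$. A *surrogate* $\widetilde T(c;\mathcal D)$ has *sensitivity* $\Delta$ if, for every $c$, it changes by at most $\Delta$ between neighbors. It is *$\mathcal A$-exact at $\mathcal D$* if

$$\sup_{\alpha\in\mathcal A}\Big|\sum_i\alpha_ic(d_i)\Big|\le1\quad\Longrightarrow\quad\widetilde T(c;\mathcal D)=\sum_iw_ic(d_i).$$

By Lemma A.1, the *subset surrogate* $\operatorname{Ext}_1[S\mapsto\sum_iw_i^Sc(d_i)]$ has sensitivity $2$ and is $\mathcal A(\mathcal D)$-exact.

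For an $\mathbb R^m$-valued function $g$ and $\tau>0$, draw a uniformly random orthonormal basis $v_1,\dots,v_m$ and put

$$\widetilde G_\tau(g)=\frac\tau{\sqrt m}\sum_{j=1}^m\widetilde T(c_j;\mathcal D)\,v_j,\qquad c_j(d)=\operatorname{clip}_{[-1,1]}\big(\sqrt m\,\langle v_j,g(d)\rangle/\tau\big).$$

**Algorithm 2 (Gaussian noise).** The public inputs are $\varepsilon,\delta,\tau>0$ and a surrogate of sensitivity $\Delta$.

1. Set $\sigma=n\Delta\tau\sqrt{8\log(1/\delta)}/\varepsilon$.
2. Run $n^2$ projected subgradient steps on $\Theta$. At the iterate $\theta$, use the direction $n^{-1}\{\widetilde G_\tau(\nabla\ell(\theta;\cdot))+b\}+\Omega'(\theta)$. Here $\Omega'(\theta)$ is a subgradient, and both the basis and $b\sim\mathcal N(0,\sigma^2I)$ are drawn afresh.
3. Return an average $\tilde\theta$ of the iterates. The step sizes and averaging weights are public and are given in Appendix A.

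### 3.4. General Results

The proofs for this subsection are in Appendix A.

**Theorem 3.1 (Data Sensitivity Bound without Weight Stability).** *The following hold for every weighting rule and all thresholds.*

*(i) For all neighbors $\mathcal D,\mathcal D'$ and Borel sets $A$, Algorithm 1 satisfies*

$$\mathbb P_{\mathcal D}(\tilde\theta\in A)\le\exp\Big(4\beta\tau_1+\frac{4\tau_2}{\gamma n}\Big)\,\mathbb P_{\mathcal D'}(\tilde\theta\in A).$$

*In particular, it is $\varepsilon$-DP under the calibration*

$$\frac1\beta=\frac{8\tau_1}\varepsilon,\qquad\gamma=\frac{8\tau_2}{n\varepsilon}.\tag{3.3}$$

*(ii) Algorithm 2 is $(\varepsilon,\delta)$-DP.*

**Theorem 3.2 (Agreement with DP-2ERM).** *If $V_1\le\tau_1$ and $V_2\le\tau_2$ at $\mathcal D$, then the output of Algorithm 1 has exactly the law of $\theta^{\rm priv}$. With padded weights, every dataset satisfies $V_1\le\zeta(\overline W_1\wedge\overline W_2)$ and $V_2\le\lambda(\overline W_1\wedge\overline W_2)$.*

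From now on, $\Theta$ contains $0$ and lies in the unit ball, and the subgradients of $\Omega$ on $\Theta$ have norm at most $\zeta$. We suppose that $\mathcal L$ is $\rho$-strongly convex for a public $\rho\ge0$, and write

$$\operatorname{Err}(x)=\min\{x,\ x^2/\rho\},$$

which equals $x$ when $\rho=0$. The *excess* of an output $\tilde\theta$ is $\mathcal L(\tilde\theta)-\min_\Theta\mathcal L$. When $\rho>0$, the squared distance to the non-private minimizer is at most $2/\rho$ times the excess.

**Theorem 3.3 (Utility Guarantees).** *Fix $\mathcal D$.*

*(i) If $V_1\le\tau_1$ and $V_2\le\tau_2$, then Algorithm 1 with (3.3) has expected excess at most $C\operatorname{Err}\big((p\tau_1+\tau_2)/(n\varepsilon)\big)$.*

*(ii) Suppose that $\sum_iw_i\le Rn$ for a public $R\ge1$, that the surrogate is $\mathcal A$-exact at $\mathcal D$, and that $\tau\ge C\sqrt\Lambda\sup_\theta N_{\mathcal A}(\nabla\ell(\theta;\cdot))$. Then Algorithm 2 has expected excess at most*

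$$C\operatorname{Err}\Big(\frac{R\zeta}n+\frac{\Delta\tau\sqrt{p\log(1/\delta)}}{n\varepsilon}\Big).$$

## 4. Deletion Stability of Covariate Balancing Weights

We now show that logarithmic thresholds suffice. The proofs are in Appendix B.

### 4.1. Stability of Convex Balancing Programs

Write $d_i=(z_i,y_i)$, where $z_i$ contains the covariates and the treatment. We call $(z_1,\dots,z_n)$ the *design*. Let $\phi$ and $\chi$ map $z$ into the unit ball of a Hilbert space $\mathcal H$, and write $\phi_i=\phi(z_i)$ and $\chi_i=\chi(z_i)$.

Fix $R>1$, $\eta>0$ and a continuous, $1/\kappa$-strongly convex function $Q$ on $[0,R]$. The weights of the subsample $S$ are

$$w^S=\arg\min_{w\in[0,R]^S}\ \sum_{i\in S}Q(w_i)+\frac1{2\eta}\Big\|\sum_{i\in S}(w_i\phi_i-\chi_i)\Big\|^2,\tag{4.1}$$

either with or without the normalization $\sum_{i\in S}w_i=|S|$. This is a penalized form of minimal-dispersion balancing [27]. Its *link* $\psi(t)=\arg\max_{w\in[0,R]}\{tw-Q(w)\}$ is nondecreasing and $\kappa$-Lipschitz. Three examples follow.

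| Weights | $Q(w)$ | $\psi(t)$ | $\kappa$ |
|---|---|---|---|
| Maximum mean discrepancy (MMD) | $w^2/2$ | $(t\vee0)\wedge R$ | $1$ |
| Entropy balancing [13] | $w\log w-w$ | $e^t\wedge R$ | $R$ |
| Logit calibration [9] | $w\log w+(R-w)\log(R-w)$ | $R/(1+e^{-t})$ | $R/4$ |

Take a kernel feature map $k_x$ and $\varpi\in[0,1]$, and set

$$\phi(x,a)=\big(\sqrt\varpi(1-a)k_x,\ \sqrt\varpi\,a\,k_x,\ \sqrt{1-\varpi}\,(2a-1)k_x\big),\qquad\chi=\tfrac12\{\phi(x,0)+\phi(x,1)\}.$$

The first row then gives the three-way MMD objective of [18], with $\eta=\lambda_{\rm MMD}$. Our constraints differ slightly from theirs. We normalize the total weight instead of each arm, which keeps (4.1) feasible on every subsample. For entropy balancing we cap the weights instead of the dual variable.

Put $s=\sqrt{\kappa/\eta}$ and $\phi[\alpha]=\sum_i\alpha_i\phi_i$. For $\mathcal A\subset\mathbb R^n$, let

$$\Gamma(\mathcal A)=\omega(\mathcal A^+)\vee\omega(\phi[\mathcal A^+]).$$

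**Theorem 4.1 (Gaussian Width of the Weight Changes).** *For every design, the weights (4.1) satisfy*

$$\Gamma(\mathcal A(\mathcal D))\le CR(1+s)\sqrt{\log(2n)}.$$

Euclidean stability and a union bound over subsamples would give only order $\sqrt{k\log n}$ for deletions of $k$ records. The proof uses the fact that every deletion acts as a linear perturbation of one fixed convex program. After division by $k$, these perturbations lie in the convex hull of $2n$ points.

**Remark 1 (The Worst Case).** Take normalized MMD weights with $R\ge2$, $\mathcal H=\mathbb R$, $n$ odd and $1\le\eta\le n$. Let $\phi_1,\dots,\phi_{n-1}$ take the values $\pm\sqrt{\eta/n}$ equally often, and let $\phi_n$ and all $\chi_i$ be zero. Then $w\equiv1$. Changing $\chi_n$ to $1$ gives $w_i'=1+f\phi_i$ with $f=n/((2n-1)\eta)$, so

$$\|w-w'\|_1\ge\frac{n-1}{2\sqrt{n\eta}}.$$

For the loss $(\theta-y)^2$ with $y_i=\operatorname{sign}\phi_i$, the two minimizers differ by $\|w-w'\|_1/n$. Hence no private estimator can follow the non-private one on *all* datasets with error $o((n\eta)^{-1/2})$.

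**Definition 4.2 (Regularity).** Fix the design, and let the outcomes be independent. A function $g(\theta;d)$ with values in a Euclidean space is *$B$-regular* if $\|g\|\le B$ and the following conditions hold.

(a) For each $\theta\in\Theta$ there is a linear map $M_\theta$ with $\|M_\theta\|_{\rm op}\le B$ and $\sum_i\|\mathbb Eg(\theta;d_i)-M_\theta\phi_i\|^2\le B^2$.

(b) Each centered function $\theta\mapsto g(\theta;d_i)-\mathbb Eg(\theta;d_i)$ is Lipschitz with constant at most $B/\omega(\Theta)$.

Condition (a) says that the conditional means lie within root mean square distance $B/\sqrt n$ of the class being balanced. This is the usual reason for choosing that class.

Condition (b) is automatic for least squares and canonical generalized linear models, whose centered gradients and Hessians do not depend on $\theta$. For the gradient of any other loss it holds once $B\ge2\lambda\,\omega(\Theta)$. For the unit $\ell_1$ ball, $\omega(\Theta)\le\sqrt{2\log(2p)}$.

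**Theorem 4.3 (Two Stages at the Cost of One).** *Use the weights (4.1), fix $B\ge\zeta$, and put*

$$\tau_0=CR(1+s)B\Lambda^{3/2}.$$

*The following hold for every design. Expectations are over the outcomes and the mechanism.*

*(i) Run Algorithm 1 with $\tau_1=\tau_0$, $\tau_2=\sqrt p\,\tau_0$ and (3.3). It is $\varepsilon$-DP on all datasets. If $\nabla\ell$ and $\nabla^2\ell$ are $B$-regular, then with probability at least $1-2n^{-2}$ over the outcomes its output has the law of $\theta^{\rm priv}$. Its expected excess is at most*

$$C\operatorname{Err}\Big(\frac{p\,\tau_0}{n\varepsilon}\Big).$$

*(ii) Run Algorithm 2 with the subset surrogate and $\tau=\sqrt\Lambda\,\tau_0$. It is $(\varepsilon,\delta)$-DP on all datasets. If $\nabla\ell$ is $B$-regular, its expected excess is at most*

$$C\operatorname{Err}\Big(\frac{\tau_0\sqrt{p\Lambda\log(1/\delta)}}{n\varepsilon}\Big).$$

For fixed $R,s,B,\rho$, these rates are optimal up to logarithms. Indeed, $\phi=\chi$ with normalization gives unit weights, and the loss $\langle\theta,\phi(z)\rangle$ has $1$-regular derivatives. For this loss on the unit ball, the lower bounds of [2] have order $1\wedge p/(n\varepsilon)$ under pure DP and $1\wedge\sqrt p/(n\varepsilon)$ when $\delta=o(1/n)$. With $\Omega=\frac12\|\theta\|^2$ they are the squares of these quantities.

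The Gaussian calibration of [18] uses noise of norm at least of order $p\zeta\overline W_1/\varepsilon$. Part (ii) therefore gains a further factor $\sqrt p$ over it.

### 4.2. Implementation by Convex Programs

Consider (4.1) without normalization; a constant feature can be included to control the total weight. Then $w_i=\psi(\langle\hat f,\phi_i\rangle)$, where $\hat f$ minimizes the dual objective

$$E(f)=\sum_i\big\{\Psi(\langle f,\phi_i\rangle)-\langle f,\chi_i\rangle\big\}+\frac\eta2\|f\|^2,\qquad\Psi(t)=\int_0^t\psi.$$

Let $\Phi$ be a public subset of the unit ball containing all possible values of $\phi$ and $\chi$. Let $\mathcal I\ni0$ be a nondegenerate closed interval on which $\psi$ is $C^2$ and $|\psi''|\le\psi'$. For the three examples we may take $[0,R]$, $[-\log R,\log R]$ and $\mathbb R$, respectively. Define

$$\mathcal F=\{f:\langle f,u\rangle\in\mathcal I\ \text{ for all }u\in\Phi\},\qquad\Phi^\circ=\{h:|\langle h,u\rangle|\le1\ \text{ for all }u\in\Phi\},$$

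and

$$\widetilde T(c;\mathcal D)=\sup_{f\in\mathcal F}\ \inf_{h\in\Phi^\circ}\Big\{\sum_i\psi(\langle f,\phi_i\rangle)c(d_i)-\langle\nabla E(f),h\rangle-2\Big(E(f)-\inf_{\mathcal F}E\Big)\Big\}.\tag{4.2}$$

The first two terms form a doubly robust estimate with outcome model $h$. The last term makes the problem concave.

**Theorem 4.4 (A Convex Surrogate).** *The payoff in (4.2) is concave in $f$ and affine in $h$. Moreover:*

*(i) If $\hat f\in\mathcal F$, then $\widetilde T$ is $\mathcal A'$-exact for a set $\mathcal A'$ that depends only on the design and satisfies $\Gamma(\mathcal A')\le C(1+s)(\omega(\Phi)+\sqrt\Lambda)$.*

*(ii) If $\mathcal I$ has finite length $|\mathcal I|$, then $\widetilde T$ has sensitivity $R(6+16|\mathcal I|)$.*

*(iii) Suppose $\mathcal I=\mathbb R$ and $\eta\ge1$. Put $U=\big(1+\{\widetilde T(c;\mathcal D)+\widetilde T(-c;\mathcal D)\}/\eta\big)^{1/2}$, and define $U'$ likewise for a neighbor $\mathcal D'$. Then*

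$$|\widetilde T(c;\mathcal D)-\widetilde T(c;\mathcal D')|\le40R^2(U\vee U'),\qquad|U-U'|\le80R^2/\eta.$$

**Corollary 4.5 (Guarantees with Convex Programs).** *Fix $B\ge\zeta$ and put $\tau=C(1+s)(1+\omega(\Phi))B\Lambda^2$. The privacy statements below hold on all datasets. The accuracy statements assume that $\nabla\ell$ is $B$-regular, and in (ii) and (iii) also that $\nabla^2\ell$ is $B$-regular.*

*(i) Let $|\mathcal I|<\infty$ and $\Delta=R(6+16|\mathcal I|)$. Algorithm 2 with (4.2) is $(\varepsilon,\delta)$-DP. For every design with $\hat f\in\mathcal F$, its expected excess is at most $C\operatorname{Err}\big(\Delta\tau\sqrt{p\log(1/\delta)}/(n\varepsilon)\big)$.*

*(ii) In the setting of (i), let the loss be quadratic in $\theta$. There is an $\varepsilon$-DP mechanism that evaluates (4.2) $O(p^2)$ times and solves one convex ERM problem. For every design with $\hat f\in\mathcal F$, it returns $\theta^{\rm priv}$ with probability at least $1-Cn^{-2}$, where $1/\beta=8\Delta\tau/\varepsilon$ and $\gamma=4\sqrt p\,\Delta\tau/(n\varepsilon)$. Its expected excess is at most $C\operatorname{Err}(p\Delta\tau/(n\varepsilon))$.*

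*(iii) For logit calibration with $\eta\ge1$ and quadratic loss, the conclusions of (ii) hold for every design, with $(\varepsilon,\delta)$-DP and*

$$\Delta=CR^4\Big(1+\frac{\log(n/\delta)}{\varepsilon\eta}\Big).$$

If $\Phi$ is finite, then $\omega(\Phi)\le\sqrt{2\log(2|\Phi|)}$ and the programs have size polynomial in $n$ and $|\Phi|$. If $\Phi$ is the unit ball of $\mathbb R^K$, then $\omega(\Phi)\le\sqrt K$ and their size is polynomial in $n$ and $K$. As in [18], we assume that convex programs are solved exactly.

For entropy balancing with $\Phi$ the unit ball, the condition $\hat f\in\mathcal F$ reads $\|\hat f\|\le\log R$. It corresponds to the dual-radius constraint of [18] being inactive.

## 5. Learning Individualized Treatment Rules

### 5.1. Setup and Upper Bounds

We observe independent copies of $(x,a,y)$, with $x\in\mathcal X$, $a\in\{0,1\}$ and $|y|\le1/2$. A rule assigns treatment when $\langle\theta,r(x)\rangle>0$, where $r(x)\in\mathbb R^p$ and $\|r(x)\|\le1$. We use the weighted regression loss of [18]:

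$$\ell(\theta;d)=(\tilde y-\langle\theta,r(x)\rangle)^2,\qquad\tilde y=2(2a-1)y,\qquad\Omega=0.$$

With $\mu_a(x)=\mathbb E[y\mid x,a]$, the target is

$$\theta^*=\arg\min_{\theta\in\Theta}\mathbb E\big(\mu_1(x)-\mu_0(x)-\langle\theta,r(x)\rangle\big)^2.$$

Fix a kernel feature map with $\|k_x\|\le1$ and a constant $\rho_0\in(0,1]$. Let $\mathcal P$ be the class of laws satisfying

$$\tfrac14\le\mathbb P(a=1\mid x)\le\tfrac34,\qquad\mu_a(x)=\langle h_a,k_x\rangle\ \text{ with }\|h_a\|\le1,\qquad\mathbb E[rr^\top]\succeq\rho_0I.$$

No model or smoothness is assumed for the propensity score. The proofs for this section are in Appendix C.

**Theorem 5.1 (Private Estimation of Treatment Rules).**

*(i) Algorithm 1 with suitable normalized MMD weights is $\varepsilon$-DP and satisfies*

$$\sup_{\mathcal P}\mathbb E\|\tilde\theta-\theta^*\|\le\frac C{\rho_0}\Big(\frac1{\sqrt n}+\frac{p\Lambda^{3/2}}{n\varepsilon}\Big).$$

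*(ii) Suppose $\mathcal X$ is finite and $n\varepsilon\ge1$. The convex mechanism of Corollary 4.5(iii) attains error $(p/\rho_0)\,\widetilde O\big(n^{-1/2}+(n\varepsilon)^{-2/3}\big)$ uniformly over $\mathcal P$. The hidden factor is a power of $\log(np|\mathcal X|/\delta)$.*

### 5.2. Lower Bounds

Take $p=1$, $r\equiv1$ and $\Theta=[-1,1]$, so that $\theta^*$ is the average treatment effect. For weights summing to $n$, the objective equals $\theta^2-2T\theta$ plus a constant, where $T=n^{-1}\sum_iw_i\tilde y_i$.

Call a mechanism *objective-based* if its output law depends on the data only through $T$, for some weights that are functions of the design and sum to $n$. This class contains DP-2ERM with any such weights, any noise law and any regularization. It also contains output perturbation and noisy gradient descent on $\mathcal L$.

**Theorem 5.2 (Minimax Rate and a Barrier for DP-2ERM).** *Let $n^{-3/4}\le\varepsilon\le1/4$ and $0\le\delta\le\varepsilon$. There are a set $\mathcal X$ with $|\mathcal X|\le n^5$ and a feature map for which the following hold, with an absolute constant $c_0>0$.*

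*(i) Every $(\varepsilon,\delta)$-DP estimator satisfies*

$$\sup_{\mathcal P}\mathbb E|\hat\theta-\theta^*|\ge c_0\Big(\frac1{\sqrt n}+\frac1{n\varepsilon}\Big).$$

*(ii) Every objective-based $(\varepsilon,\delta)$-DP estimator satisfies*

$$\sup_{\mathcal P}\mathbb E|\hat\theta-\theta^*|\ge\frac{c_0}{\sqrt{n\varepsilon}}.$$

Thus no improvement of (1.1) for the unmodified algorithm, and no new outcome-free weighting scheme, can yield Theorem 5.1. At $\varepsilon=n^{-1/2}$, for example, DP-2ERM has worst-case error at least of order $n^{-1/4}$. Algorithm 1 attains $\widetilde O(n^{-1/2})$, and the convex mechanism attains $\widetilde O(n^{-1/3})$.

## 6. Discussion

For convex balancing programs, the privacy cost of the first stage is governed by the Gaussian width of the weight changes. This width is logarithmic even when the changes have $\ell_1$ norm of order $\sqrt n$. Two-stage ERM then has the private rates of single-stage ERM, and the weights need no noise.

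Three questions remain open. We do not know whether the rate of Theorem 5.1(i) can be attained in polynomial time for small $\varepsilon$. Our thresholds use a public bound $B$; a wrong value affects only accuracy, but a private choice of $B$ would be useful. Finally, Section 4 does not cover maximum-likelihood propensity weights, which do not solve a balancing program.

## References

1. Asi, H., Duchi, J. C. and Talwar, K. (2025). On privately estimating a single parameter. arXiv:2503.17252.
2. Bassily, R., Smith, A. and Thakurta, A. (2014). Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.
3. Borgs, C., Chayes, J., Smith, A. and Zadik, I. (2018). Private algorithms can always be extended. arXiv:1810.12518.
4. Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
5. Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.
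6. Chaudhuri, K., Monteleoni, C. and Sarwate, A. D. (2011). Differentially private empirical risk minimization. *J. Mach. Learn. Res.* 12.
7. Cortild, D. and Cartis, C. (2026). Quadratic objective perturbation: Curvature-based differential privacy. arXiv:2605.05905.
8. Cummings, R. and Durfee, D. (2020). Individual sensitivity preprocessing for data privacy. *SODA*.
9. Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87.
10. DeVore, R. A. (2007). Deterministic constructions of compressed sensing matrices. *J. Complexity* 23.
11. Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.
12. Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Meka, R. and Zhang, C. (2023). On user-level private convex optimization. *ICML*.
13. Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20.
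14. Jiang, N. and Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.
15. Kifer, D., Smith, A. and Thakurta, A. (2012). Private convex empirical risk minimization and high-dimensional regression. *COLT*.
16. Lacoste-Julien, S., Schmidt, M. and Bach, F. (2012). A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
17. Lebeda, C. J., Even, M., Bellet, A. and Josse, J. (2025). Model agnostic differentially private causal inference. arXiv:2505.19589.
18. Lee, J. and Chen, G. (2026). Differentially private two-stage empirical risk minimization with applications to individualized treatment rule. arXiv:2602.12604.
19. Levy, D., Sun, Z., Amin, K., Kale, S., Kulesza, A., Mohri, M. and Suresh, A. T. (2021). Learning with user-level privacy. *NeurIPS*.
20. Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.
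21. Linder, E., Raskhodnikova, S., Smith, A. and Steinke, T. (2025). Privately evaluating untrusted black-box functions. arXiv:2503.19268.
22. Ohnishi, Y. and Awan, J. (2024). Differentially private covariate balancing causal inference. arXiv preprint.
23. Redberg, R., Koskela, A. and Wang, Y.-X. (2023). Improving the privacy and practicality of objective perturbation for differentially private linear learners. *NeurIPS*.
24. Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.
25. Stewardson, D., White, G. W. and Groce, A. (2026). Differentially private average treatment effect estimation by propensity score blocking. arXiv:2609.09536.
26. Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
27. Wang, Y. and Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights. *Biometrika* 107.
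28. Watkins, A. and Arora, R. (2026). Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716.

## Appendix A. Proofs of Key Lemmas and General Results

Write $\|X\|_{\rm sg}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$ and $\operatorname{rad}T=\sup_{t\in T}\|t\|$. We use four standard facts; see [26] and, for the last, [20].

- **(G1)** We have $\operatorname{rad}T\le\sqrt{\pi/2}\,\omega(T)$. The convex hull of $m$ points of norm at most $r$ has width at most $r\sqrt{2\log(2m)}$.
- **(G2)** (Sudakov–Fernique.) If $F$ is $K$-Lipschitz on $T\cup\{0\}$ and $F(0)=0$, then $\omega(F(T))\le2K\omega(T)$.
- **(G3)** (Gaussian concentration.) We have $\omega(\bigcup_{k\le n}T_k)\le\max_k\omega(T_k)+\sqrt{2\log n}\,\max_k\operatorname{rad}T_k$.
- **(G4)** (Talagrand's comparison.) Suppose a continuous process on a bounded Euclidean set $T$ satisfies $\|X_t-X_{t'}\|_{\rm sg}\le K\|t-t'\|$. Then $\big\|\sup_{t,t'}|X_t-X_{t'}|\big\|_{\rm sg}\le CK\omega(T)$.

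**Lemma A.1.** *The operator (3.2) has the following properties.*

*(a) If $u$ and $u'$ agree on all sets not containing $j$, then $|\operatorname{Ext}_L[u]-\operatorname{Ext}_L[u']|\le2L$.*

*(b) If $|u([n])-u(S)|\le L|S^c|$ for all $S$, then $\operatorname{Ext}_L[u]=u([n])$.*

*(c) We have $|\operatorname{Ext}_L[u]-u(\emptyset)|\le nL$.*

*Proof.* Let $v(S)$ be the inner minimum in (3.2). For $j\in S$, restricting the minimum to $S'\subseteq S\setminus\{j\}$ gives $v(S)\le v(S\setminus\{j\})+2L$. So $\operatorname{Ext}_L[u]\in[v_0,v_0+2L]$, where $v_0=\max_{S\not\ni j}v(S)$ is the same for $u$ and $u'$. This proves (a).

Under the hypothesis of (b), $v([n])=u([n])$ and $v(S)\le u(S)-L|S^c|\le u([n])$ for all $S$. For (c), take $S=\emptyset$ for the lower bound and $S'=\emptyset$ for the upper bound. ∎

**Lemma A.2.** *Let $F$ and $F'$ be $C^2$ near $\Theta$, with Hessians that are bounded and at least $n\gamma I$ on $\Theta$. The minimizer of $F+n\Omega+\langle b,\cdot\rangle$ over $\Theta$ has the law of $P(t)$ for $t\sim q_F$. Moreover, for every $t$,*

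$$|\log q_F(t)-\log q_{F'}(t)|\le\beta\sup_\Theta\|\nabla F-\nabla F'\|+\frac1{n\gamma}\sup_\Theta\|\nabla^2F-\nabla^2F'\|_*.$$

*Proof.* Let $\Omega_\Theta$ equal $n\Omega$ on $\Theta$ and $+\infty$ elsewhere. The map $t\mapsto(P(t),t-P(t))$ is a bijection from $\mathbb R^p$ onto the graph of $\partial\Omega_\Theta$. For each $b$, the unique minimizer $\theta$ is characterized by $-b-\nabla F(\theta)\in\partial\Omega_\Theta(\theta)$. Hence

$$\Xi(t)=\nabla F(P(t))+t-P(t)$$

is a Lipschitz bijection of $\mathbb R^p$, and $\theta=P(\Xi^{-1}(-b))$. By the area formula and the symmetry of $\nu$, the vector $\Xi^{-1}(-b)$ has density $\nu(\Xi)|\det\nabla\Xi|$.

Put $H=\nabla^2F(P(t))$. The identity $\det(I+XY)=\det(I+YX)$ gives $\det(HJ+I-J)=\det K$, where

$$K=J^{1/2}HJ^{1/2}+I-J\succeq n\gamma J+I-J\succ0.$$

The density is therefore $q_F$. The same inequality gives $0\preceq J^{1/2}K^{-1}J^{1/2}\preceq(n\gamma)^{-1}I$. Define $H'$ and $K'$ from $F'$. By concavity of $\log\det$,

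$$\log\det K'-\log\det K\le\operatorname{tr}\big(J^{1/2}K^{-1}J^{1/2}(H'-H)\big)\le\frac{\|H'-H\|_*}{n\gamma}.$$

The reverse difference has the same bound, and $\log\nu$ is $\beta$-Lipschitz. ∎

**Lemma A.3.** *Fix the basis. If each value $\widetilde T(c_j;\cdot)$ changes by at most $\Delta$, then $\widetilde G_\tau(g)$ changes by at most $\Delta\tau$ in norm.*

*Suppose instead that the basis is random, the surrogate is $\mathcal A$-exact at $\mathcal D$, $m\le p^2$ and $\tau\ge C\sqrt\Lambda\,N_{\mathcal A}(g)$. Then, with probability at least $1-n^{-4}$, every $c_j$ satisfies the hypothesis of exactness and $\widetilde G_\tau(g)=\sum_iw_ig(d_i)$.*

*Proof.* The first claim follows from orthonormality. For the second, a uniform unit vector satisfies $\|\langle\sqrt m\,v_j,t\rangle\|_{\rm sg}\le C\|t\|$. By (G4), with $0$ added to the index set,

$$Y_j=\sup_{\alpha\in\mathcal A^+}\Big|\Big\langle\sqrt m\,v_j,\sum_i\alpha_ig(d_i)\Big\rangle\Big|$$

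satisfies $\|Y_j\|_{\rm sg}\le CN_{\mathcal A}(g)$. A union bound gives $\max_jY_j\le\tau$ with the stated probability. On this event no record is clipped, since $\mathbf e_i\in\mathcal A^+$, and exactness applies to every $c_j$. ∎

**Proof of Theorem 3.1.** (i) By Lemma A.1(c), the unnormalized density is within a factor $e^{nL}$ of $q_{F_\emptyset}$, so it can be normalized. If two datasets differ at $j$, then $F_S$ is the same for both whenever $j\notin S$. By Lemma A.1(a), the unnormalized densities differ by a factor of at most $e^{2L}$, and so do their integrals. The normalized densities differ by a factor of at most $e^{4L}$, and $P$ does not depend on the data.

(ii) Given the bases and the past iterates, each step is a Gaussian mechanism of sensitivity $\Delta\tau$, by Lemma A.3. By [4], the adaptive composition of $n^2$ such steps is $(\xi+2\sqrt{\xi\log(1/\delta)},\delta)$-DP, where

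$$\xi=\frac{n^2\Delta^2\tau^2}{2\sigma^2}=\frac{\varepsilon^2}{16\log(1/\delta)}.$$

The first privacy parameter is at most $\varepsilon$. ∎

**Proof of Theorem 3.2.** Lemma A.2 gives $|\log q_{F_{[n]}}-\log q_{F_S}|\le L|S^c|$ for all $S$. By Lemma A.1(b), Algorithm 1 then samples from $q_{F_{[n]}}$, which proves the first claim.

For padded weights and $j\in S$, let $v$ and $v'$ be the full weight vectors of the padded datasets for $S$ and $S\setminus\{j\}$. These datasets are neighbors, and

$$\|w^S-w^{S\setminus\{j\}}\|_1\le\sum_{i\ne j}|v_i-v_i'|+v_j\le\|v-v'\|_1+v_j\wedge v_j'.$$

The right side is at most $W_1$. By the Cauchy–Schwarz inequality it is also at most $W_2$. Deleting records one at a time gives $\|\alpha\|_1\le\overline W_1\wedge\overline W_2$ for every $\alpha\in\mathcal A(\mathcal D)$. The bounds on $V_1$ and $V_2$ follow. ∎

**Proof of Theorem 3.3.** (i) By Theorem 3.2 we may study $\theta^{\rm priv}$. Let $\theta^{\rm opt}$ minimize $\mathcal L$, and put $X=\gamma+\|b\|/n$. Comparing the perturbed objective at the two points gives

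$$\mathcal L(\theta^{\rm priv})-\mathcal L(\theta^{\rm opt})\le\langle\gamma\theta^{\rm opt}+b/n,\ \theta^{\rm opt}-\theta^{\rm priv}\rangle\le X\|\theta^{\rm priv}-\theta^{\rm opt}\|.$$

The distance is at most $2$. By strong convexity it is also at most $2X/\rho$. Since $\mathbb E\|b\|^2=p(p+1)/\beta^2$,

$$\mathbb E\,\mathcal L(\theta^{\rm priv})-\mathcal L(\theta^{\rm opt})\le C\operatorname{Err}\Big(\gamma+\frac p{n\beta}\Big).\tag{A.1}$$

Now substitute (3.3).

(ii) The subgradients of $\mathcal L$ on $\Theta$ have norm at most $G_0=2R\zeta$. Consider the ideal run that uses the exact weighted sums and the same Gaussian noise. Its directions are unbiased subgradients with second moment at most $G^2=G_0^2+p\sigma^2/n^2$.

With step size $2/(Gn)$ and uniform averaging, the standard projected subgradient bound gives expected excess at most $2G/n$. With step size $2/(\rho(t+1))$ at step $t$ and averaging weights proportional to $t$, the bound is $2G^2/(\rho n^2)$ [16]. We use the schedule with the smaller bound.

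Each step has a fresh basis. By Lemma A.3, the actual and ideal runs therefore coincide except with probability $n^{-2}$. Every point of $\Theta$ has excess at most $\min\{2G_0,G_0^2/(2\rho)\}$. Consequently,

$$\text{an event of probability }O(n^{-2})\text{ adds at most }C\operatorname{Err}(R\zeta/n)\text{ to the expected excess.}\tag{A.2}$$

This completes the proof. ∎

## Appendix B. Proofs for Covariate Balancing Weights

**Lemma B.1.** *Let $\alpha_i=D_i(\langle g,\phi_i\rangle+g_0)$, where $D_i\in[0,\kappa]$, $g\in\mathcal H$ and $g_0\sum_i\alpha_i=0$. If $\phi[\alpha]+\eta g=u$, then $\|\phi[\alpha]\|\le\|u\|$ and $\|\alpha\|\le s\|u\|$.*

*Proof.* We have $\langle\phi[\alpha],g\rangle=\sum_i\alpha_i(\langle g,\phi_i\rangle+g_0)\ge\|\alpha\|^2/\kappa$. Expanding the square gives $\|u\|^2\ge\|\phi[\alpha]\|^2+2\eta\|\alpha\|^2/\kappa$. ∎

**Proof of Theorem 4.1.**

*Step 1: deletions as linear perturbations.* The all-ones vector is feasible and interior to $[0,R]^S$. The optimality conditions of (4.1) therefore give $f^S\in\mathcal H$ and $f_0^S\in\mathbb R$ such that

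$$w_i^S=\psi(\langle f^S,\phi_i\rangle+f_0^S)\quad(i\in S),\qquad\sum_{i\in S}(w_i^S\phi_i-\chi_i)+\eta f^S=0.$$

Without normalization, $f_0^S=0$. For $S=\emptyset$, take both to be zero.

Define $\bar w_i^S=\psi(\langle f^S,\phi_i\rangle+f_0^S)$ for *all* $i\in[n]$, and put

$$u_S=\sum_{i\notin S}(\bar w_i^S\phi_i-\chi_i),\qquad t_S=\sum_{i\notin S}(\bar w_i^S-1).$$

Then

$$\phi[\bar w^S]-\sum_{i=1}^n\chi_i+\eta f^S=u_S.\tag{B.1}$$

With normalization we also have $\sum_i\bar w_i^S=n+t_S$.

*Step 2: Lipschitz dependence.* Fix $S$ and $S'$. Put $g=f^S-f^{S'}$ and $d_*=\|u_S-u_{S'}\|+|t_S-t_{S'}|$. Since $\psi$ is nondecreasing and $\kappa$-Lipschitz,

$$\bar w_i^S-\bar w_i^{S'}=D_i\big(\langle g,\phi_i\rangle+f_0^S-f_0^{S'}\big)\quad\text{for some }D_i\in[0,\kappa].$$

Write this vector as $\alpha+\alpha'$. If there is normalization and $\sum_jD_j>0$, take $\alpha_i'=(t_S-t_{S'})D_i/\sum_jD_j$, so that $\sum_i\alpha_i=0$. Otherwise take $\alpha'=0$.

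In all cases $\alpha$ has the form required by Lemma B.1, and $\|\alpha'\|_1\le|t_S-t_{S'}|$. By (B.1),

$$\phi[\alpha]+\eta g=u_S-u_{S'}-\phi[\alpha'],$$

and the right side has norm at most $d_*$. Lemma B.1 gives

$$\|\bar w^S-\bar w^{S'}\|\le(1+s)d_*,\qquad\|\phi[\bar w^S-\bar w^{S'}]\|\le2d_*.\tag{B.2}$$

*Step 3: widths.* Fix $k\ge1$. For $|S^c|=k$, the point $(u_S,t_S)/k$ lies in the convex hull of the $2n$ points

$$(v\phi_i-\chi_i,\ v-1),\qquad v\in\{0,R\},\ i\in[n].$$

Each has norm at most $3R$, so the hull has width at most $CR\sqrt{\log(2n)}$.

Apply (B.2), allowing also $S'=[n]$, for which $(u_{S'},t_{S'})=0$ and $\bar w^{S'}=w$. It shows that $(w-\bar w^S)/k$ and its image under $\phi[\cdot]$ are $C(1+s)$-Lipschitz functions of $(u_S,t_S)/k$ that vanish at $0$. By (G2), both resulting sets have width at most $CR(1+s)\sqrt{\log(2n)}$. Their radii are at most $CR(1+s)$. By (G3), the same width bound holds for their unions over $k$.

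Finally,

$$\frac{w-w^S}k=\frac{w-\bar w^S}k+\frac1k\sum_{i\notin S}\bar w_i^S\mathbf e_i.$$

The last term, and each $\mathbf e_i$, lies in $R\operatorname{conv}\{0,\mathbf e_1,\dots,\mathbf e_n\}$. By (G1), this set and its image under $\phi[\cdot]$ have width at most $CR\sqrt{\log(2n)}$. Width is subadditive under sums and unions, which finishes the proof. ∎

**Lemma B.2.** *Let $\mathcal A$ depend only on the design, and let $g$ be $B$-regular. With probability at least $1-n^{-2}$,*

$$\sup_{\theta\in\Theta}N_{\mathcal A}(g(\theta;\cdot))\le CB\,\Gamma(\mathcal A)\,\Lambda.$$

*Proof.* Write $\Gamma=\Gamma(\mathcal A)$. Regard $N=N_{\mathcal A}$ as a seminorm on arrays $(g_1,\dots,g_n)$:

$$N(g)=\mathbb E_Z\sup_{\alpha\in\mathcal A^+}\Big|\sum_i\alpha_i\langle Z,g_i\rangle\Big|.$$

Decompose $g(\theta;d_i)=M_\theta\phi_i+e_i(\theta)+\xi_i(\theta)$, where $e_i$ is the deterministic residual in Definition 4.2(a) and $\xi_i$ is centered. By (G2), the first array has seminorm at most $2B\Gamma$. By the Cauchy–Schwarz inequality and (G1),

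$$N(e(\theta))\le\operatorname{rad}(\mathcal A^+)\Big(\sum_i\|e_i(\theta)\|^2\Big)^{1/2}\le CB\Gamma.$$

We next show that independent centered vectors $X_i$ with $\|X_i\|\le K$ satisfy

$$\|N(X)\|_{\rm sg}\le CK\Gamma\sqrt\Lambda.\tag{B.3}$$

By symmetrization, at the cost of a factor $2$, we may replace $X_i$ by $\epsilon_iX_i$ with independent random signs. Condition on $X$. For fixed $Z$, Hoeffding's inequality and (G4) give

$$\Big\|\sup_{\alpha\in\mathcal A^+}\Big|\sum_i\epsilon_i\alpha_i\langle Z,X_i\rangle\Big|\Big\|_{\rm sg}\le C\Gamma\max_i|\langle Z,X_i\rangle|.$$

Average over $Z$, using the convexity of $\|\cdot\|_{\rm sg}$ and $\mathbb E_Z\max_i|\langle Z,X_i\rangle|\le K\sqrt{2\log(2n)}$. The resulting bound does not depend on $X$, which proves (B.3).

Apply (B.3) to $\xi(0)$ with $K=2B$, and to $\xi(\theta)-\xi(\theta')$ with $K=B\|\theta-\theta'\|/\omega(\Theta)$. Since $|N(\xi(\theta))-N(\xi(\theta'))|\le N(\xi(\theta)-\xi(\theta'))$, fact (G4) yields

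$$\Big\|\sup_\theta N(\xi(\theta))\Big\|_{\rm sg}\le CB\Gamma\sqrt\Lambda.$$

The sub-Gaussian tail bound at level $n^{-2}$ completes the proof. ∎

**Proof of Theorem 4.3.** Privacy follows from Theorem 3.1. By Theorem 4.1 and Lemma B.2, a $B$-regular function $g$ satisfies

$$\sup_\theta N_{\mathcal A(\mathcal D)}(g(\theta;\cdot))\le CR(1+s)B\Lambda^{3/2}$$

with probability at least $1-n^{-2}$.

For (i), apply this to $\nabla\ell$ and $\nabla^2\ell$. By (G1) and $\|\cdot\|_*\le\sqrt p\,\|\cdot\|$, we obtain $V_1\le\tau_0$ and $V_2\le\sqrt p\,\tau_0$. Theorems 3.2 and 3.3(i) then apply. For (ii), the bound for $\nabla\ell$ verifies the hypothesis of Theorem 3.3(ii), with $\Delta=2$. In both cases (A.2) handles the exceptional outcomes, since $\tau_0\ge R\zeta$. ∎

**Proof of Theorem 4.4.** Write $c_i=c(d_i)$. Denote the payoff by $\Pi(f,h)$, and put $\Pi(f)=\inf_h\Pi(f,h)$. Apart from $-\eta\|f\|^2$ and terms affine in $f$, the payoff is a sum of terms

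$$\psi(t)(c_i-\langle h,\phi_i\rangle)-2\Psi(t),\qquad t=\langle f,\phi_i\rangle\in\mathcal I.$$

Each has second derivative at most $2|\psi''|-2\psi'\le0$. Hence $\Pi(\cdot,h)$ and $\Pi(\cdot)$ are $2\eta$-strongly concave on $\mathcal F$. The value is finite, because $\Pi(0)>-\infty$ and $\Pi(f,0)\le nR$.

(i) Put $T=\sum_iw_ic_i$. Since $\nabla E(\hat f)=0$, we have $\Pi(\hat f,h)=T$ for every $h$, so $\widetilde T\ge T$.

Let $D_i=\psi'(\langle\hat f,\phi_i\rangle)$, with derivatives taken within $\mathcal I$. Define

$$H=\eta I+\sum_iD_i\,\phi_i\otimes\phi_i,\qquad\hat h=H^{-1}\sum_iD_ic_i\phi_i,\qquad\alpha_i(u)=D_i\langle\phi_i,H^{-1}u\rangle,$$

and let $\mathcal A'=\{\alpha(u):u\in\Phi\}$. Since $\langle\hat h,u\rangle=\sum_i\alpha_i(u)c_i$, the hypothesis of exactness says that $\hat h\in\Phi^\circ$. The gradient of the concave function $\Pi(\cdot,\hat h)$ at $\hat f$ is $\sum_iD_ic_i\phi_i-H\hat h=0$. Therefore $\widetilde T\le\Pi(\hat f,\hat h)=T$.

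We also have $\phi[\alpha(u)]+\eta H^{-1}u=u$. By Lemma B.1, the linear maps $u\mapsto\alpha(u)$ and $u\mapsto\phi[\alpha(u)]$ have norms at most $s$ and $1$. Facts (G1) and (G2) give the bound on $\Gamma(\mathcal A')$.

(ii) Replace one record, keeping $f$ and $h$ fixed. The weighted sum changes by at most $2R$, and $\langle\nabla E(f),h\rangle$ changes by at most $2(R+1)\le4R$. Both $E(f)$ and $\inf_{\mathcal F}E$ change by at most $4R|\mathcal I|$. The payoff thus changes by at most $R(6+16|\mathcal I|)$, uniformly over two sets that do not depend on the data.

(iii) Now $\mathcal F=\mathcal H$. The function $\Pi$ is upper semicontinuous, strongly concave and bounded above, so it has a maximizer $f^*$. Since $\Pi(\hat f)=T$ and $\widetilde T(-c)\ge-T$,

$$\eta\|f^*-\hat f\|^2\le\widetilde T(c)-T\le\widetilde T(c)+\widetilde T(-c)=\eta(U^2-1).$$

Use primes for the neighboring dataset. The function $E'-E$ is $4R$-Lipschitz, so $\|\hat f-\hat f'\|\le4R/\eta$. Also $\min E'-\min E\ge(E'-E)(\hat f')$. Therefore

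$$\begin{aligned}
\widetilde T(c)-\widetilde T'(c)&\le\Pi(f^*)-\Pi'(f^*)\\
&\le6R+2\{(E'-E)(f^*)-(E'-E)(\hat f')\}\\
&\le6R+8R\big(\sqrt{U^2-1}+4R/\eta\big)\\
&\le R^2\big(38+8\sqrt{U^2-1}\big)\le40R^2U.
\end{aligned}$$

Exchanging the datasets gives the first claim. Adding the inequalities for $c$ and $-c$ gives $\eta(U^2-U'^2)\le80R^2U$. Dividing by $U+U'$ and using symmetry gives the second. ∎

**Proof of Corollary 4.5.** Suppose $\hat f\in\mathcal F$. By Theorem 4.4(i) and Lemma B.2, each $B$-regular $g$ satisfies $\tau\ge C\sqrt\Lambda\sup_\theta N_{\mathcal A'}(g(\theta;\cdot))$ with probability at least $1-n^{-2}$. Part (i) follows from Theorems 3.1(ii), 3.3(ii) and 4.4(ii), together with (A.2).

For (ii), let $\tilde g=\widetilde G_\tau(\nabla\ell(0;\cdot))$. Let $\widetilde H$ be the Frobenius projection of $\widetilde G_\tau(\nabla^2\ell)$ onto the positive semidefinite cone. Return the minimizer over $\Theta$ of $F+n\Omega+\langle b,\cdot\rangle$, where

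$$F(\theta)=\tfrac12\theta^\top\widetilde H\theta+\langle\tilde g,\theta\rangle+\tfrac{n\gamma}2\|\theta\|^2.$$

Fix the bases. Between neighbors, $\nabla F$ changes by at most $2\Delta\tau$ on $\Theta$, and $\nabla^2F$ changes by at most $\sqrt p\,\Delta\tau$ in nuclear norm. Lemma A.2 bounds the privacy loss by $\varepsilon/2$.

By Lemma A.3, $F$ equals $F_{[n]}$ up to a constant with probability at least $1-Cn^{-2}$. The excess bound follows from (A.1) and (A.2).

For (iii), take $\mathcal I=\mathbb R$, so that $\hat f\in\mathcal F$ always. Put

$$\delta_0=\delta\wedge n^{-2},\qquad k=\log(1/\delta_0)/\varepsilon,\qquad\upsilon=80R^2/\eta.$$

Let $\overline U$ be the maximum of $U$ over the scalar queries used in (ii). It has sensitivity $\upsilon$. Add Laplace noise of scale $2\upsilon/\varepsilon$ to $\overline U$. Proceed as in (ii) if the result is at most $1+2\upsilon k$, and return $0$ otherwise. This test is $\varepsilon/2$-DP.

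Fix the bases and neighbors $\mathcal D,\mathcal D'$. If $\overline U(\mathcal D)>1+4\upsilon k$, the test passes at $\mathcal D$ with probability at most $\delta_0$. The DP inequality then follows from the privacy of the test.

Otherwise, Theorem 4.4(iii) bounds the change in every query by $40R^2\{1+\upsilon(4k+1)\}\le\Delta$. The release then costs at most a further $\varepsilon/2$, so the DP inequality again holds.

On the event of Lemma A.3, exactness holds for every $c_j$ and $-c_j$. Hence $\overline U=1$, and the test fails with probability at most $n^{-2}$. Accuracy follows as in (ii). ∎

## Appendix C. Proofs for Treatment Rules

**Proof of Theorem 5.1.** Take $R=3$ and $\eta\ge1$. With $\mathbf e_0,\mathbf e_1$ an orthonormal basis of $\mathbb R^2$, set

$$\phi(x,a)=2^{-1/2}\,\mathbf e_a\otimes r(x)\otimes(r(x),k_x),\qquad\chi=\tfrac12\{\phi(x,0)+\phi(x,1)\}.$$

There are linear maps $M_1$ and $M_2$, of norms at most $2$ and $4$, such that

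$$M_1\phi=rr^\top,\qquad M_2\phi=2(2a-1)\mu_a(x)\,r=\mathbb E[\tilde y\,r\mid x,a].$$

They also satisfy $M_1\chi=rr^\top$ and $M_2\chi=(\mu_1-\mu_0)r$. Since $\nabla\ell=2rr^\top\theta-2\tilde yr$, both $\nabla\ell$ and $\nabla^2\ell$ are $12$-regular given the design.

*Imbalance.* Let $\iota(w)=\sum_i(w_i\phi_i-\chi_i)$ and $w_i^\circ=1/(2\mathbb P(a_i\mid x_i))\in[2/3,2]$. The terms $w_i^\circ\phi_i-\chi_i$ are independent, centered and bounded, and so are the terms $w_i^\circ-1$. Thus $\iota(w^\circ)$ and $\sum_iw_i^\circ-n$ have second moments at most $Cn$.

Rescaling $w^\circ$ to sum to $n$ keeps it in $[0,3]^n$ and changes $\iota$ by at most $|\sum_iw_i^\circ-n|$. Compare (4.1) at its solution and at this feasible point. Since $Q$ is bounded on $[0,3]$, we obtain $\mathbb E\|\iota(w)\|^2\le Cn\eta$.

*Sampling error.* Put

$$\widehat\Sigma=\frac1n\sum_iw_ir_ir_i^\top,\quad\Sigma=\mathbb E[rr^\top],\qquad\hat g=\frac1n\sum_iw_i\tilde y_ir_i,\quad g=\mathbb E[(\mu_1-\mu_0)r].$$

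The difference $\widehat\Sigma-\Sigma$ is $M_1\iota(w)/n$ plus an average of bounded, centered, independent terms. The difference $\hat g-g$ has the same form with $M_2$, plus

$$\frac1n\sum_iw_i\big(\tilde y_i-\mathbb E[\tilde y_i\mid z_i]\big)r_i.$$

The terms of this sum are bounded, and they are independent and centered given the design. Hence both differences have expected norm at most $C\sqrt{\eta/n}$.

*Conclusion.* Adding the variational inequalities for $\theta^{\rm priv}$ and $\theta^*$ gives

$$2\rho_0\|\theta^{\rm priv}-\theta^*\|\le2\|\widehat\Sigma-\Sigma\|+2\|\hat g-g\|+\gamma+\|b\|/n.$$

Our mechanisms can be coupled to equal $\theta^{\rm priv}$ outside an event of probability $Cn^{-2}$. On that event the error is at most $2$.

For (i), take $\eta=1$ and use the calibration of Theorem 4.3(i). For (ii), take $\Phi$ to be the set of the at most $3|\mathcal X|$ values of $\phi$ and $\chi$. Corollary 4.5(iii) then gives the error

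$$\frac p{\rho_0}\,\widetilde O\Big(\sqrt{\frac\eta n}+\frac1{n\varepsilon}+\frac1{n\varepsilon^2\eta}\Big).$$

Choose $\eta=1\vee(n\varepsilon^4)^{-1/3}$. ∎

**Proof of Theorem 5.2.** Choose a prime $q\in[\sqrt{n\varepsilon},2\sqrt{n\varepsilon}]$. Then $q\le\sqrt n$ and $q^8\ge n$. Let $\mathcal X$ consist of the $q^9$ polynomials of degree at most $8$ over $\mathbb F_q$, and let $x$ be uniform on $\mathcal X$.

Let $\bar k_x\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of the graph of $x$. These are unit vectors, and $0\le\langle\bar k_x,\bar k_{x'}\rangle\le8/q$ for $x\ne x'$. Put $k_x=2^{-1/2}(1,\bar k_x)$.

For any $(\varepsilon,\delta)$-DP estimator, the output laws at neighboring datasets are within total variation distance $1-e^{-\varepsilon}+\delta\le2\varepsilon$.

*Part (i).* Let $a$ be a fair coin, and let $\tilde y\in\{\pm1\}$ be independent of $(x,a)$ with mean $t$. This law belongs to $\mathcal P$ and has $\theta^*=t$.

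Compare the output laws for the means $t$ and $0$. Their total variation distance is at most $t\sqrt{n/2}$ by Pinsker's inequality. It is also at most $n\varepsilon t$, because the samples can be coupled to differ in $nt/2$ records on average. For $t=\frac12\max\{n^{-1/2},(n\varepsilon)^{-1}\}$, the distance is at most $1/2$. One of the two risks is therefore at least $t/4$.

*Part (ii).* Let $\mathsf M_t$ be the output law when $T=t$, and let $\mathcal R$ be the maximal risk over $\mathcal P$. Let $W$ be the maximum of $\|w-w'\|_1$ over neighboring designs. We show that a large $W$ forces noise and a small $W$ forces bias.

*Step 1: reduction to $T$.* For $|t|\le1$, the law with fair treatment assignment and $\tilde y\equiv t$ belongs to $\mathcal P$ and has $T=\theta^*=t$. Thus $\mathbb E_{\mathsf M_t}|\hat\theta-t|\le\mathcal R$. Since $|T|\le1$ always, the triangle inequality gives

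$$\mathbb E|T-\theta^*|\le2\mathcal R\quad\text{for every law in }\mathcal P.\tag{C.1}$$

*Step 2: noise.* Take neighboring designs that attain $W$. Put $o_i=\operatorname{sign}(w_i-w_i')$ and $\bar o=n^{-1}\sum_iw_i'o_i$. For $|t|\le1/2$ and $0\le h\le1/4$, give both datasets the transformed outcomes

$$\tilde y_i=t+h(o_i-\bar o)\in[-1,1].$$

The datasets are neighbors, and their values of $T$ are $t+hW/n$ and $t$.

Chain $\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$ such pairs. This shows that $\mathsf M_0$ and $\mathsf M_{t_*}$ are within total variation distance $1/2$, where $t_*=\min\{W/(32n\varepsilon),1/2\}$. By Step 1,

$$\mathcal R\ge\min\Big\{\frac W{128\,n\varepsilon},\ \frac18\Big\}.\tag{C.2}$$

*Step 3: bias.* Draw $v\sim\mathcal N(0,I_{q^2})$ and let $\varrho(t)=1+\frac12\sin t$. Write $\sigma=2a-1$. Given $v$, use the law

$$\mathbb P(\sigma\mid x)=\tfrac12\varrho(\sigma\langle v,\bar k_x\rangle),\qquad y=\frac{\langle v,\bar k_x\rangle}{2\|v\|}.$$

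It belongs to $\mathcal P$ and has $\theta^*=0$. Put $u_i=\sigma_i\bar k_{x_i}$ and $t_i=\langle v,u_i\rangle$, so that $\tilde y_i=t_i/\|v\|$. By (C.1),

$$\frac1n\,\mathbb E\sum_iw_it_i\le2\mathcal R\,\mathbb E\|v\|\le2q\mathcal R.\tag{C.3}$$

Let $\varphi$ be the standard normal density. Then $\varrho\varphi$ is a probability density with mean $m=\frac12e^{-1/2}>0.3$. Define

$$\varsigma=\frac{\varrho'}\varrho,\qquad g(t)=\frac1{\varrho(t)\varphi(t)}\int_t^\infty(x-m)\varrho(x)\varphi(x)\,dx.$$

We have $|\varsigma|\le1$, and differentiation gives

$$tg(t)-g'(t)-\varsigma(t)g(t)=t-m.\tag{C.4}$$

For $t\ge0$,

$$|g(t)|\le\frac3{\varphi(t)}\int_t^\infty(x+1)\varphi(x)\,dx\le3\big(1+\sqrt{\pi/2}\big)\le7.$$

The integrand in the definition of $g$ has total integral zero. Integrating over $(-\infty,t)$ instead gives the same bound for $t<0$.

Given $v$, the probability of a design is a constant times $\prod_j\varrho(t_j)$. For a fixed design the weights do not depend on $v$. Gaussian integration by parts in the direction $u_i$, followed by summation over the finitely many designs, gives

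$$\mathbb E[w_it_ig(t_i)]=\mathbb E\Big[w_i\Big(g'(t_i)+g(t_i)\sum_j\varsigma(t_j)\langle u_i,u_j\rangle\Big)\Big].$$

Sum over $i$, and use (C.4) for the terms with $j=i$. This yields

$$\mathbb E\sum_iw_i(t_i-m)=\sum_j\mathbb E\Big[\sigma_j\varsigma(t_j)\sum_{i\ne j}w_i\,g(t_i)\langle u_i,\bar k_{x_j}\rangle\Big].\tag{C.5}$$

Let $w^{(j)}$ be the weights of the design in which $\sigma_j$ is set to $1$. Given $v$, all covariates and the other treatments, the mean of $\sigma_j\varsigma(t_j)$ is

$$\tfrac12\big\{\varrho'(\langle v,\bar k_{x_j}\rangle)-\varrho'(-\langle v,\bar k_{x_j}\rangle)\big\}=0.$$

We may therefore replace $w$ by $w-w^{(j)}$ in the $j$th term of (C.5). The absolute value of that term is then at most

$$7W\,\mathbb E\max_{i\ne j}\langle\bar k_{x_i},\bar k_{x_j}\rangle\le7W\Big(\frac8q+\frac n{q^9}\Big)\le\frac{63W}q.$$

Since $\sum_iw_i=n$, equations (C.3) and (C.5) give

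$$2q\mathcal R\ge0.3-\frac{63W}q.$$

If $W\le q/420$, this implies $\mathcal R\ge0.075/q$. If $W>q/420$, we use (C.2). Since $\sqrt{n\varepsilon}\le q\le2\sqrt{n\varepsilon}$, both cases give $\mathcal R\ge c_0(n\varepsilon)^{-1/2}$. ∎
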